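# Dependent Superposition of Hawkes Processes: Excitation Can Be Added but Not Removed

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Hawkes processes with shared impact functions superpose to a Hawkes process with the same impact functions. When the sequences to be superposed are chosen by looking at the data, independence is lost. We ask which Hawkes processes can then arise. For stationary irreducible models on a finite window, we prove that every entrywise increase of the impact tensor compatible with the mean rates can be produced exactly in law, and that no entrywise decrease can. Poisson sources cannot produce any excitation. For one entity on the whole time axis, we also estimate how many sources are needed to raise the branching ratio from $a$ to $b$. This number is asymptotic to $\log(1/a)/(b-1-\log b)$ as $a\to0$, and it has order $(1-b)^{-2}$ as $b\to1$.

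## 1. Introduction

Event logs often contain one sequence for each of many agents who act on a common set of entities, such as customers buying products. The multi-agent Hawkes process of Xu et al. (2018) gives each agent its own exogenous intensity and lets all agents share the impact functions between entities. To learn these functions, Xu et al. sort the sequences into folders and superpose each folder. Their justification is that a superposition of *independent* sources is a Hawkes process with unchanged impact functions.

However, their diversity-driven strategy forms the folders from the observed event counts, so the members of a folder are in general dependent. One might hope that model checking offers protection: if the superposed sequences still follow a Hawkes process exactly, then its impact functions should be the true ones. This leads to our question. *If every source is a Hawkes process with impact tensor $\mathbf A$, and their superposition is a Hawkes process with impact tensor $\mathbf A'$, what can $\mathbf A'$ be?*

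We answer it for irreducible $\mathbf A$ and every $\mathbf A'$ that is entrywise comparable with $\mathbf A$. With enough sources, the attainable tensors are exactly those that satisfy $\mathbf A'\ge\mathbf A$ and leave the exogenous intensity nonnegative. In particular, the choice of folders alone can insert one false triggering link and leave all other links unchanged. The proof splits each cluster of the target process into a bounded number of pieces that are distributed like clusters of the sources. Its main tool is an intermediate value theorem for random partitions.

To our knowledge, these are the first results on which Hawkes laws are exact superpositions of dependent Hawkes sources. The closest results on spurious excitation concern fitted parameters or second-order statistics. Here the whole law is reproduced, so no test applied to a superposed sequence can distinguish it from the false model.

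## 2. Superposing Multi-Agent Hawkes Processes

### 2.1 Model

An event $x=(t,c)$ consists of a time and an entity $c\in\{1,\dots,C\}$. We write $HP(\boldsymbol\mu,\mathbf A)$ for the **stationary** process with intensities
$$
\lambda_c(t)=\mu_c+\sum_{t_i<t}\phi_{cc_i}(t-t_i),\qquad \phi_{cc'}=\sum_{l=1}^La_{cc'l}\,g_l. \tag{1}
$$
We assume throughout:

1. Each $g_l$ is a bounded, strictly positive, nonincreasing probability density on $(0,\infty)$.
2. All parameters are nonnegative, and $\bar{\mathbf A}=[\sum_la_{cc'l}]$ has spectral radius below one.

We call $\mathbf A$ *irreducible* if $\bar{\mathbf A}$ is irreducible and nonzero. Inequalities between vectors or tensors are entrywise. For $x=(t,c)$ and $y=(t',c')$, put $\phi(x,y)=\phi_{cc'}(t-t')1_{t>t'}$. Integration in $dx$ includes summation over entities. The observation window $W$ is $[0,T]$ or $\mathbb R$.

### 2.2 Data-driven superposition

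**Definition 2.1.** A point process is a *dependent superposition* of $K$ given sources on $W$ if, on $W$, it has the law of $N^1+\dots+N^K$, where $N^k$ has the law of the $k$-th source and the joint law is arbitrary.

This definition describes exactly what the choice of folders can achieve. We view sequences on $[0,T]$ as finite counting measures with the weak topology.

**Theorem 2.2.** *Fix $K$, and draw $M=KM'$ independent sequences from a law $P$ on $[0,T]$. The following are equivalent for a law $Q$.*

1. *For some randomized, data-dependent partitions into folders of size $K$, the empirical law of the $M'$ superposed sequences converges weakly to $Q$, in probability, as $M'\to\infty$.*
2. *$Q$ is a dependent superposition of $K$ copies of $P$.*

The proof is in the Supplementary Material.

From now on the sources are $HP(\boldsymbol\mu^k,\mathbf A)$, $k=1,\dots,K$, and $\boldsymbol\mu=\sum_k\boldsymbol\mu^k$ has positive entries. The *target* is $HP(\boldsymbol\mu',\mathbf A')$, with impact functions $\phi'$. Expectations add under any dependence, so the mean rates must agree:
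$$
\boldsymbol\Lambda:=(\mathbf I-\bar{\mathbf A})^{-1}\boldsymbol\mu=(\mathbf I-\bar{\mathbf A}')^{-1}\boldsymbol\mu'. \tag{2}
$$
We always take $\boldsymbol\mu'$ from (2), and assume it is nonnegative.

### 2.3 Clusters and their partitions

We use the representation of Hawkes & Oakes (1974). Immigrants arrive as a Poisson process of rate $\boldsymbol\mu$. Each event $y$ independently has a Poisson process of children with intensity $\phi(\cdot,y)$. An immigrant and its descendants form a *cluster*, and the events of a cluster in $W$ form its *trace*.

The nonempty traces are a Poisson process of finite sets. We denote its mean measure by $\pi$ for $HP(\boldsymbol\mu,\mathbf A)$, by $\pi_k$ for the $k$-th source, and by $\pi'$ for the target. These measures are linear in the exogenous intensity, so $\pi=\sum_k\pi_k$. We freely use the marking, mapping and Mecke formulas for Poisson processes (Last & Penrose, 2017).

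A *rule* partitions the trace of each target cluster into pieces. It may use the whole cluster, its genealogy and extra randomness. Its *piece measure* $\sigma$ is the mean measure of all resulting pieces. For every rule and every bounded set $D$ of events in $W$,
$$
\int|B\cap D|\,\sigma(dB)=\int_D\boldsymbol\Lambda\,dx=\int|B\cap D|\,\pi(dB)<\infty. \tag{3}
$$

The following standard fact gives a first rule.

**Lemma 2.3.** *Let $\mathbf A\le\mathbf A'$. Cut each parent–child edge of the target independently with probability $1-\phi/\phi'$. The nonempty traces of the resulting components, called fragments, have mean measure $\pi$.*

*Proof.* The kept and cut children of an event are independent Poisson processes with intensities $\phi$ and $\phi'-\phi$. The roots of components are the immigrants and the cut children. They have rate $\boldsymbol\mu'+(\bar{\mathbf A}'-\bar{\mathbf A})\boldsymbol\Lambda=\boldsymbol\mu$. The kept descendants of each root form an $\mathbf A$-cluster. ∎

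If each fragment could go to a different source, we would be done. But a cluster can have arbitrarily many fragments, and there are only $K$ sources. This obstacle is real: Lemma 2.3 holds for $\mathbf A=\mathbf 0$, where Theorem 3.1 shows that no finite $K$ works. The next theorem reduces the construction of an exact bounded rule to two inequalities.

**Theorem 2.4.** *Suppose a coarse rule has a refinement, the fine rule, with at most $K_0$ pieces per cluster. Suppose that on sets with at least two events,*
$$
\sigma_{\rm fine}\le\pi\le\sigma_{\rm coarse}. \tag{4}
$$
*Then the target is a dependent superposition of the sources on $W$ whenever $\boldsymbol\mu^k\le\boldsymbol\mu/K_0$ for all $k$.*

*Proof.* We first work on sets with at least two events. Given a measurable function $p$ with values in $[0,1]$, keep each coarse piece $B$ with probability $p(B)$, and otherwise replace it by its fine pieces. The resulting piece measure is $p\,\sigma_{\rm coarse}+\delta_p$, where $\delta_p$ comes from the replaced pieces. It decreases in $p$ and satisfies $\delta_p\le\sigma_{\rm fine}$. Define
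$$
p_0=0,\qquad p_{j+1}=\frac{d(\pi-\delta_{p_j})}{d\sigma_{\rm coarse}}.
$$
The measures are $\sigma$-finite by (3), and $0\le p_j\le1$ by (4). By induction, $p_j$ increases almost everywhere. Its limit $p$ satisfies $p\,\sigma_{\rm coarse}+\delta_p=\pi$ by dominated convergence. Equation (3) then forces equality on singletons too. So we have a rule with at most $K_0$ pieces and piece measure exactly $\pi$.

Let $B_1,\dots,B_r$ be the pieces of one cluster. The $r\times K$ matrix $[(d\pi_k/d\pi)(B_j)]$ has row sums one and column sums at most $r/K_0\le1$. Complete it to a doubly stochastic matrix. By Birkhoff's theorem, we can assign the pieces to *distinct* sources so that $B_j$ goes to source $k$ with probability $(d\pi_k/d\pi)(B_j)$.

Do this independently for all clusters. Each cluster gives at most one piece to source $k$, so the pieces of source $k$ form a Poisson process with mean measure $\pi_k$. Their union is $HP(\boldsymbol\mu^k,\mathbf A)$ on $W$. ∎

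## 3. Excitation from Superposition

### 3.1 The effects of dependence on impact functions

**Theorem 3.1.** *Let $W=[0,T]$.*

1. *Let $\mathbf A$ be irreducible and $\mathbf A'\ge\mathbf A$. There is a finite $K_0$ such that the target is a dependent superposition of the sources whenever $\boldsymbol\mu^k\le\boldsymbol\mu/K_0$ for all $k$. It depends only on $\mathbf A$, $\mathbf A'$, the $g_l$, $T$ and $\boldsymbol\mu/\|\boldsymbol\mu\|$. In particular, any $K\ge K_0$ identically distributed sources suffice.*
2. *If $\mathbf A$ is irreducible, $\mathbf A'\le\mathbf A$ and $\mathbf A'\ne\mathbf A$, the target is not a dependent superposition of the sources, for any $K$.*
3. *The same impossibility holds if $\mathbf A=\mathbf 0$ and $\mathbf A'\ne\mathbf 0$.*

*Proof sketch.* For part 1, the coarse rule keeps the fragments that hold at least a fraction $1/R$ of their trace. On sets of size $m$, this loses a density of at most $(\beta e^{-\varepsilon R}m)^m$. We recover at least $(\alpha m)^m$ by keeping whole those traces whose fragments are all singletons. A random colouring gives the fine rule. Parts 2 and 3 compare exponential moments of counts. The full proof is in the Supplementary Material.

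For example, take two entities that excite each other with strength $1/2$ and do not excite themselves, with $L=1$ and $\boldsymbol\mu^k=(1,1)$. By Theorems 2.2 and 3.1, for large $K$ the agents can be grouped so that the superposed sequences follow, in the limit, a Hawkes process in which entity 1 excites itself with strength $0.4$. The two true links are unchanged, and $\boldsymbol\mu'=K(0.2,\,1)$.

The theorem also restricts strategies that make the folders more alike.

**Corollary 3.2.** *Let $C=L=1$. If a dependent superposition has a smaller count variance on $[0,T]$ than the independent superposition, it does not belong to model (1) for any parameter values.*

*Proof.* Otherwise Theorem 3.1 gives $\mathbf A'\ge\mathbf A$. The independent superposition has variance $\int|B|^2d\pi$, and the target has variance $\int|S|^2d\pi'$. By Lemma 2.3, the first is at most the second. ∎

### 3.2 The number of agents required

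Now let $C=L=1$ and $W=\mathbb R$. Each source is $HP(\mu_0,a)$ and the target has impact function $bg$, with $a,b\in(0,1)$. Let $K^*(a,b)$ be the least $K$ for which the target is a dependent superposition of $K$ such sources. Put
$$
\theta(a)=a-1-\log a .
$$

**Theorem 3.3.** *$K^*(a,b)$ is finite if and only if $b\ge a$, and every feasible $K$ satisfies $K\ge\theta(a)/\theta(b)$. Moreover, uniformly in $\mu_0$ and $g$:*

1. *For fixed $b$ and $a\to0$,*
$$K^*(a,b)=\frac{\log(1/a)}{\theta(b)}+O\big(\log\log(1/a)\big).$$
2. *For fixed $a$ and $b\to1$, $K^*(a,b)=\Theta\big((1-b)^{-2}\big)$.*
3. *A given $K\ge2$ is feasible if $a\le b\le\min\{\frac14,\ e^{-1}(a/(5K)^3)^{1/K}\}$, and infeasible if $b>(ea)^{1/K}$.*

*Proof sketch.* The lower bound is Hölder's inequality for counts. For the upper bounds we apply Theorem 2.4 with two fine rules. Cutting a cluster into blocks of consecutive events gives parts 1 and 3. Cutting its family tree into groups of sibling subtrees gives part 2. The full proof is in the Supplementary Material.

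Thus arbitrarily weak excitation can be raised arbitrarily close to criticality by finitely many agents, whatever the length of the record. For small $a$, folders of size $K$ reach branching ratios of exact order $a^{1/K}$. Pairs already reach order $\sqrt a$.

### 3.3 The scope of the results

Our theorems describe what some choice of folders can do. We do not claim that the particular algorithm of Xu et al. (2018) produces these couplings. The impossibility statements concern exact laws and do not exclude close approximations.

Stationarity also matters. If $C=L=1$ and all processes start from an empty history with constant exogenous intensity, the mean curve $\Lambda(t)=\mu+a\,(g*\Lambda)(t)$ already determines $a$. In that case no exact change is possible.

## 4. Related Work

### 4.1 Learning Hawkes processes

Xu et al. (2017; 2018) proposed superposition as an aid to learning, based on the identity for independent sources. Bacry & Muzy (2014) showed that first- and second-order statistics determine a stationary Hawkes process. Filimonov & Sornette (2015) showed that misspecification can inflate fitted branching ratios. Closest in spirit to Theorem 3.1, Jung & Lee (2026) give conditions under which common signals imitate cross-excitation. Their equivalence concerns means and spectra, whereas ours concerns full laws.

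An obvious way to couple sources is through a shared latent intensity. Petrillo (2026) proved that a univariate Hawkes process with a continuous nonzero kernel is a Cox process only if the kernel is exponential. Our couplings need no such representation. The threshold $\theta(a)$ for exponential moments is known from Bordenave & Torrisi (2007). Lemma 2.3 is a form of the pruning of Poisson branching trees (see Aldous & Pitman, 1998).

### 4.2 Superposed point processes

The classical theory treats independent sources (Cox & Smith, 1954). Unions of Poisson processes of finite sets are studied by Crane & McCullagh (2015).

The results we know for dependent sources have Poisson targets. Jacod (1975) constructed two dependent Poisson processes with a Poisson sum, and Holroyd et al. (2011) split Poisson processes deterministically. Møller & Berthelsen (2012) complete a locally stable process to a Poisson process by a dependent complement. Chen & Xia (2011) give Poisson approximations under local dependence.

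For real random variables, the possible laws of a sum with given marginals are studied under the names of joint mixability and aggregation sets (Wang & Wang, 2016; Mao et al., 2019). Definition 2.1 is the point-process version of that problem.

## 5. Conclusions

Once folders depend on the data, a superposition can be exactly Hawkes and still have the wrong impact functions. Among comparable tensors, the error can be any admissible increase and cannot be a decrease. For one entity, the number of agents required is governed by $\theta(a)/\theta(b)$. We have not classified tensors in which some entries increase and others decrease, and the leading constant in part 2 of Theorem 3.3 remains open.

## 6. Supplementary Material

### 6.1 Proof of Theorem 2.2

Assume statement 1. Choose a folder uniformly and order its members uniformly. The agent in each position is uniform and independent of the data, so its sequence has law $P$. This is a coupling of $K$ copies of $P$. The law of its sum is the expected empirical law, which tends to $Q$. The set of couplings is weakly compact and addition is continuous, so a subsequential limit gives statement 2.

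Conversely, draw $M'$ independent auxiliary $K$-tuples from a coupling whose sum has law $Q$. The empirical law of their $M$ coordinates converges almost surely to $P$, as does that of the data. The Wasserstein distance between these two empirical laws, for a bounded compatible metric, therefore tends to zero. It is attained by a bijection.

Use this bijection to copy the auxiliary folders to the data. The average distance between corresponding tuples tends to zero, so the empirical law of the data tuples converges to the coupling. Continuity of addition gives statement 1. ∎

### 6.2 Proof of Theorem 3.1

Densities on sets of $m$ events are taken with respect to Lebesgue measure on ordered times and counting measure on entities. We need two estimates.

**Lemma 6.1.** *For any $HP(\boldsymbol\mu',\mathbf A')$ there are $\varepsilon,\beta>0$ such that, for all $m\ge1$, the measure*
$$
\rho_m(\cdot)=\int e^{\varepsilon|S|}\,\#\{B\subset S:|B|=m,\ B\in\cdot\,\}\ \pi'(dS)
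$$
*has density at most $(\beta m)^m$.*

*Proof.* Let $\mathbf u=(\mathbf I-\bar{\mathbf A}')^{-1}\mathbf 1$. Then $\mathbf u\ge\mathbf 1$ and $\bar{\mathbf A}'\mathbf u\le r\mathbf u$ for some $r<1$. Define
$$
\|v\|=\sum_cu_c\int|v(t,c)|\,dt,\qquad \Gamma v(y)=\int\phi'(x,y)v(x)\,dx .
$$
Then $\|\Gamma v\|\le r\|v\|$ and $\sup|\Gamma v|\le H\|v\|$, where $H=\sup\phi'$.

For $h\ge0$, let $v(y)=\mathbb E\prod_x(1+h(x))-1$, where the product is over the cluster rooted at $y$. Truncation by generations shows that $v$ is the increasing limit of
$$
v_0=0,\qquad v_{j+1}=(1+h)e^{\Gamma v_j}-1\le e^{H\|v_j\|}(h+\Gamma v_j).
$$
Choose $\eta>0$ such that $\eta_1:=\eta(e^{-H\eta}-r)>0$. If $\|h\|\le\eta_1$, induction gives $\|v\|\le\eta$. For such $h$ supported in $W$,
$$
\int\Big(\prod_{x\in S}(1+h(x))-1\Big)\pi'(dS)\le\eta\max_c\mu'_c. \tag{5}
$$

Let $D_1,\dots,D_m$ be disjoint sets of events in $W$ with volumes $d_j>0$. Take
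$$
h=\gamma\Big(1_W+\frac1m\sum_j\frac{1_{D_j}}{d_j}\Big),\qquad \gamma=\frac{\eta_1}{(CT+1)\max_cu_c}.
$$
Then $\|h\|\le\eta_1$. On expanding the product, the integrand in (5) is at least
$$
(1+\gamma)^{|S|}\Big(\frac{\gamma}{(1+\gamma)m}\Big)^m\prod_j\frac{|S\cap D_j|}{d_j}.
$$
Put $\varepsilon=\log(1+\gamma)$. The sets with one event in each $D_j$ thus have $\rho_m$-measure at most $(\beta m)^m\prod_jd_j$, for a constant $\beta$. Since the $D_j$ are arbitrary, the density bound follows. ∎

**Lemma 6.2.** *Let $\mathbf A\le\mathbf A'$ with $\mathbf A\ne\mathbf A'$, where $\mathbf A'$ is irreducible and $\boldsymbol\mu'\ne\mathbf 0$. There is $\alpha>0$ such that the target traces whose fragments are all singletons have density at least $(\alpha m)^m$ on sets of size $m$, for all $m\ge1$.*

*Proof.* Choose entities $d,e$ with $\phi'_{ed}\ne\phi_{ed}$. All nonzero entries of $\phi'$ and $\phi'-\phi$ are at least some $\kappa>0$ on $(0,T+2]$. Let $V$ be the largest column sum of $\bar{\mathbf A}'$.

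*Step 1: a burst before the window.* Fix a closed walk of length $\ell$ in the graph of $\bar{\mathbf A}'$ that starts at an entity $c$ with $\mu'_c>0$ and visits $d$. Consider the clusters that have exactly $\ell m$ events up to time $-1$, all in $[-2,-1]$, whose entities follow this walk $m$ times.

For $j\ge2$, the $j$-th event has at least $(j-1)/\ell$ predecessors of the entity preceding it on the walk. Its intensity is therefore at least $\kappa(j-1)/\ell$. The integrated intensity is at most $V\ell m$, and the ordered times have volume $1/(\ell m)!$. So these clusters have measure at least
$$
\mu'_c\,(\kappa/\ell)^{\ell m-1}\,\frac{e^{-V\ell m}}{\ell m}\ge\alpha_1^m
$$
for some $\alpha_1>0$.

*Step 2: separate lines of descent.* Given these events, their children born after time $-1$, each with its descendants, form a Poisson process of subclusters. Its total mass is at most $V\ell m$. Call a subcluster *good at $x$* if it is attached by a cut edge and its trace is $\{x\}$.

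Each of the at least $m$ events of entity $d$ can produce a good subcluster as follows. It has a cut child of entity $e$ in $(-1,0)$. This child starts a single line of descent along a walk of length between $1$ and $C$ to the entity of $x$. Only the last event, $x$, occurs after time $0$, and the subcluster has no other births. This has density at least some $\alpha_2>0$, uniformly in $x$.

Good subclusters thus have intensity at least $\alpha_2m$. The Poisson process consists of exactly $m$ good subclusters, at $x_1,\dots,x_m$, with density at least $(\alpha_2m)^me^{-V\ell m}$. In that case all fragments are singletons. Take $\alpha=\alpha_1\alpha_2e^{-V\ell}$. ∎

If $\mathbf A$ is irreducible, we may also apply Lemma 6.2 to the pair $(\mathbf 0,\mathbf A)$ with exogenous intensity $\boldsymbol\mu$. After decreasing $\alpha$, this gives
$$
\pi\text{ has density at least }(\alpha m)^m\text{ on sets of size }m. \tag{6}
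$$

**Proof of part 1.** If $\mathbf A'=\mathbf A$, take independent sources. Otherwise choose positive integers $R,J$ with $\beta e^{-\varepsilon R}\le\alpha$ and $\beta J^{-1/2}\le\alpha$. Cut a target cluster as in Lemma 2.3, and partition its trace $S$ as follows.

- *Coarse rule.* If all fragments are singletons, keep $S$ whole. Otherwise, each fragment of size at least $|S|/R$ is a piece, and any remaining events form one more piece.
- *Fine rule.* Give the events independent uniform colours from $\{1,\dots,J\}$, and split each coarse piece by colour.

There are at most $K_0=(R+1)J$ fine pieces. Fix $m\ge2$.

A fragment of size $m$ fails to be kept only if $|S|>Rm$. By Lemma 6.1, such fragments have density at most $e^{-\varepsilon Rm}(\beta m)^m\le(\alpha m)^m$. The traces kept whole by the first clause contain no fragment of size $m$, and they add a density of at least $(\alpha m)^m$ by Lemma 6.2. Since all fragments together have measure $\pi$, we obtain $\sigma_{\rm coarse}\ge\pi$.

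A subset of size $m$ can be a fine piece only if it has a single colour. This has probability $J^{1-m}\le J^{-m/2}$. By Lemma 6.1, $\sigma_{\rm fine}$ has density at most $(\beta J^{-1/2}m)^m$, so (6) gives $\sigma_{\rm fine}\le\pi$.

Theorem 2.4 now applies. Scaling $\boldsymbol\mu$ multiplies all three measures in (4) by the same factor, so the same $K_0$ works for all positive multiples of $\boldsymbol\mu$. ∎

**Proof of part 2.** Let $z_s(y)$ and $z'_s(y)$ be $\mathbb Ee^{s|\text{trace}|}$ for an $\mathbf A$-cluster and an $\mathbf A'$-cluster rooted at $y$. For $N\sim HP(\boldsymbol\mu,\mathbf A)$,
$$
F(s):=\log\mathbb Ee^{sN(W)}=\int(e^{s|B|}-1)\,\pi(dB)=\int\boldsymbol\mu\,(z_s-1)\,dy. \tag{7}
$$
Define $F_k$ for the sources and $F_{\rm tar}$ for the target in the same way. Let $s_*=\sup\{s:F(s)<\infty\}$. Lemma 6.1, applied to $HP(\boldsymbol\mu,\mathbf A)$, gives $s_*>0$. By (6), $\pi(|B|=m)\ge(\alpha CT)^m$, so $s_*<\infty$.

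It suffices to show that $F_{\rm tar}$ is finite at some point beyond $s_*$. Indeed, a superposition contains each source, so $F=\sum_kF_k\le KF_{\rm tar}$ would be finite there, a contradiction.

Choose $\delta\in(0,T/2)$ so small that $z_{s_*+2}\le H_1<\infty$ on $I=(T-2\delta,T]$. This is possible because the trace of a cluster rooted in $I$ is dominated by a Yule process of rate $C\sup\phi$ run for time $2\delta$. Let $I_1$ be the first half of $I$, and let $s\in[s_*/2,s_*)$ and $\eta\in(0,1]$.

By cutting edges, realize the $\mathbf A'$-cluster as the root's component in the $\mathbf A$-cluster. Then $z'_s\le z_s$. Since $e^{(s+\eta)n}-e^{sn}\le\eta e^{(s+2)n}$, we also have
$$
z'_{s+\eta}-z'_s\le H_1\eta\quad\text{on }I.
$$
As $\mathbf A$ is irreducible and differs from $\mathbf A'$, an event outside the root's component appears within time $\delta$ of the root with probability at least some $p>0$. Therefore
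$$
z_s-z'_s\ge h_1:=p(e^{s_*/2}-1)\quad\text{on }I_1 .
$$

For an event $y$ before $I$, define
$$
\begin{aligned}
f(y)&=s1_W(y)+\int_I\phi(x,y)(z_s(x)-1)\,dx,\\
\tilde f(y)&=(s+\eta)1_W(y)+\int_I\phi'(x,y)(z'_{s+\eta}(x)-1)\,dx .
\end{aligned}
$$
We have $\phi'\le\phi$. By monotonicity, $\phi(\cdot,y)$ puts at least as much mass on $I_1$ as on $I\setminus I_1$. Hence
$$
f(y)-\tilde f(y)\ge(h_1-2H_1\eta)\int_{I_1}\phi(x,y)\,dx-\eta1_W(y).
$$
Every entity excites some entity, so the last integral is bounded away from zero for $y$ in $[0,T-2\delta]$. Thus $f\ge\tilde f\ge0$ for some $\eta>0$ that does not depend on $s$.

For a root $y$ before $I$, conditioning on the cluster's events before $I$ gives $z_s(y)=\mathbb E\exp\sum f$, with the sum over those events. Likewise $z'_{s+\eta}(y)=\mathbb E\exp\sum\tilde f$, with the sum over a subset of them. So $z'_{s+\eta}\le z_s$ before $I$.

The function $z'_{s+\eta}$ is bounded on $I$ and equals one after $T$, and $\boldsymbol\mu'$ is at most a multiple of $\boldsymbol\mu$. By (7), $F_{\rm tar}(s+\eta)<\infty$. Choose $s>s_*-\eta$. ∎

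**Proof of part 3.** For Poisson sources, Hölder's inequality gives $F_{\rm tar}(s)\le K^{-1}\sum_kF_k(Ks)=O(e^{Ks})$.

Suppose $\phi'_{ed}\ne0$. Since $\Lambda_d>0$, the target clusters with an event of entity $d$ in $[0,T/2]$ have measure $p>0$. The number of children in $W$ of the first such event dominates a Poisson variable of some mean $\kappa>0$. Hence $F_{\rm tar}(s)\ge p\,(\exp\{\kappa(e^s-1)\}-1)$, a contradiction for large $s$. ∎

### 6.3 Proof of Theorem 3.3

**Lower bounds.** The size $n$ of an $a$-cluster has the Borel law $e^{-an}(an)^{n-1}/n!$, which has order $n^{-3/2}e^{-\theta(a)n}$. For $N\sim HP(\mu_0,a)$ and $s>0$,
$$
\lim_{T\to\infty}T^{-1}\log\mathbb Ee^{sN[0,T]}=\mu_0\,\mathbb E(e^{sn}-1). \tag{8}
$$
To see this, use (7). For the upper bound, use $e^{sj}-1\le(j/n)(e^{sn}-1)$ for a trace of size $j$, and integrate over the root time. For the lower bound, keep only the clusters contained in $[0,T]$, and use monotone convergence.

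The limit (8) is finite exactly when $s\le\theta(a)$. The target contains each source, so $\theta(b)\le\theta(a)$, that is, $b\ge a$. By Hölder's inequality, the target's limit is finite at $s=\theta(a)/K$. Hence $K\theta(b)\ge\theta(a)$.

**Notation for the upper bounds.** Condition (4) is invariant under scaling, so we normalize the mean rate to one. Write $\pi_a$ for the cluster measure with branching ratio $a$. At $B=\{t_1<\dots<t_m\}$, its density is
$$
\pi_a(B)=\frac{1-a}{a}\,e^{-\theta(a)m}\,q(B),\qquad q(B)=e^{-m}w(B),\qquad w(B)=\prod_{j=2}^m\sum_{i<j}g(t_j-t_i). \tag{9}
$$
Here $q$ describes a critical cluster whose root is distributed according to Lebesgue measure. The first identity also holds when genealogies are recorded.

**Lemma 6.3.** *Let $a\le b$. Split each $b$-cluster of size $n$ into $\min(n,K)$ blocks of consecutive events, with predetermined sizes differing by at most one. If*
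$$
K\theta(b)\ge\theta(a)+3\log(5K), \tag{10}
$$
*then the piece measure is at most $\pi_a$ on sets with at least two events.*

*Proof.* A block of size $m\ge2$ requires $K(m-1)<n<K(m+1)$. So there are at most $2K^2$ choices of $n$ and of the block. Fix one, consisting of events $i+1,\dots,i+m$.

Under $q$, the time of event $i+1$ has density at most one, by translation invariance. Given the history up to that event, the next $m-1$ events have density at most the product of their intensities. Since $g$ is nonincreasing, each event before the block contributes no more to an intensity than any earlier event inside the block. The density of the block $B$ is therefore at most
$$
w(B)\prod_{j=2}^m\Big(1+\frac{i}{j-1}\Big)\le\binom{n-1}{m-1}w(B)\le(3eK)^{m-1}w(B).
$$
Now use (9), the bound $n\ge K(m-1)+1$, and $(1-b)e^{-b}\le(1-a)e^{-a}$. The ratio of the piece density to $\pi_a(B)$ is at most
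$$
2eK^2\big(3e^2K\,e^{\theta(a)-K\theta(b)}\big)^{m-1}\le\frac{6e^3}{125}<1. \qquad ∎
$$

**Proof of parts 1 and 3.** Let the coarse rule keep every cluster whole. By (9), $\pi_b/\pi_a$ increases with $m$. So $\pi_b\ge\pi_a$ for all $m\ge2$ as soon as
$$
b(1-b)e^{-2b}\ge a(1-a)e^{-2a}.
$$
This holds for fixed $b$ and small $a$, and also for $a\le b\le1/4$. In these cases Lemma 6.3 and Theorem 2.4 show that every $K$ satisfying (10) is feasible.

For part 1, $K=\lceil(\theta(a)+4\log\theta(a))/\theta(b)\rceil$ satisfies (10) for small $a$, which matches the lower bound. For part 3, insert $\log(1/x)-1\le\theta(x)\le\log(1/x)$ into (10) and into the lower bound. ∎

**Proof of part 2 and of finiteness.** The case $b=a$ is trivial. Fix $\bar a\in(a,1)$. We show that, for all $b\in[\bar a,1)$, $K$ is feasible once $K(1-b)^2$ exceeds a constant depending only on $a$ and $\bar a$. Taking $\bar a=b$ gives finiteness. Taking $\bar a=(1+a)/2$ gives part 2, since $\theta(b)\sim(1-b)^2/2$.

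*Step 1: the fine rule.* Let $K\ge4$. A cluster of size $n\le K$ is split into singletons. For $n>K$ we use a standard greedy partition of its family tree. Call a set $B$ a *bush* if there is an event $y\notin B$ such that every member of $B$ has its parent in $B\cup\{y\}$.

Put $k=\lceil2n/K\rceil$. Choose a deepest vertex with at least $k$ remaining proper descendants. Each of its child subtrees has at most $k$ vertices, so we can remove some of them to form a bush of size in $[k,2k)$. Repeat while possible. The root, and the bush formed by its remaining descendants if there are any, are the last pieces. There are at most $n/k+2\le K$ pieces. Each has size $m\le2k\le6n/K$.

In a process with unit rate and any branching ratio $x<1$, the Mecke formula bounds the density of *all* bushes of size $m$ by
$$
\int_{-\infty}^{t_1}x^m\prod_{j=1}^m\Big(g(t_j-y)+\sum_{i<j}g(t_j-t_i)\Big)dy\le w(B)\prod_{j=2}^m\frac j{j-1}=m\,w(B).
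$$
Choose $x$ with $\theta(x)=\theta(b)/2$. The inequalities $(1-u)^2/2\le\theta(u)\le(1-u)^2/(2u)$ on $(0,1)$ give $(1-x)/x\ge(1-b)/\sqrt2$. By (9), on clusters of size $n$,
$$
\pi_b\le\frac2a\,e^{-\theta(b)n/2}\,\pi_x .
$$
A piece of size $m\ge2$ requires $n\ge Km/6$, so
$$
\frac{\sigma_{\rm fine}(B)}{\pi_a(B)}\le\frac{2m}{1-a}\exp\Big\{m\Big(1+\theta(a)-\frac{K\theta(b)}{12}\Big)\Big\}.
$$
This is at most one for all $m\ge2$ once $K(1-b)^2$ exceeds a constant depending on $a$.

*Step 2: a surplus.* By *cutting to level $a$* we mean applying Lemma 2.3 with source ratio $a$. Process an $\bar a$-cluster as follows. With probability $\tau$, keep it whole. Otherwise cut it to level $a$, but keep it whole if every edge is cut. On sets of size $m\ge2$, the piece measure is
$$
(1-\tau)\pi_a+\big(\tau+(1-\tau)(1-a/\bar a)^{m-1}\big)\pi_{\bar a}.
$$
The ratio $\pi_{\bar a}/\pi_a$ depends only on $m$ and tends to infinity. When it is at least $2$, the second term is at least $2\tau\pi_a$. For the finitely many other $m$, the same holds if $\tau$ is small. So for some $\tau=\tau(a,\bar a)\in(0,1)$, the piece measure is at least $(1+\tau)\pi_a$.

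*Step 3: the coarse rule.* Keep a $b$-cluster whole if $n>K$. If $n\le K$, keep it whole with probability $\tau/4$; otherwise cut it to level $\bar a$ and apply Step 2 to each component. The fine rule refines this rule.

Put $\gamma=\theta(a)-\theta(\bar a)>0$ and $L_0=4/(a\gamma\tau)$. If $m(1-b)\ge L_0$, the clusters kept whole suffice, because (9) gives
$$
\frac\tau4\,\frac{\pi_b}{\pi_a}\ge\frac\tau4\,a(1-b)e^{\gamma m}\ge\frac\tau4\,a\gamma\,(1-b)m\ge1 .
$$

Now suppose $m\ge2$ and $m(1-b)<L_0$. If every $b$-cluster were cut and processed, Lemma 2.3 and Step 2 would give at least $(1+\tau)\pi_a$. We bound the share of these pieces that comes from clusters with $n>K$.

Each such piece $B$ is a component at level $a$ or $\bar a$, selected independently of the rest of its cluster. Given $B$, its cut children start independent $b$-clusters. So $B$ and its descendants have mean total size at most $m/(1-b)$.

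The rest of the cluster is empty if the root of $B$ is an immigrant. Otherwise, by the Mecke formula, it is a size-biased $b$-cluster. The Borel law has first two moments $(1-b)^{-1}$ and $(1-b)^{-3}$, so this part has mean size $(1-b)^{-2}$. Markov's inequality gives
$$
\mathbb P(n>K\mid B)\le\frac{1+L_0}{K(1-b)^2}\le\frac\tau4
$$
once $K(1-b)^2\ge4(1+L_0)/\tau$. Therefore
$$
\sigma_{\rm coarse}\ge(1-\tau/4)^2(1+\tau)\,\pi_a\ge\pi_a .
$$
Both inequalities in (4) hold, and Theorem 2.4 shows that $K$ is feasible. ∎
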